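\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PoS}{\texttt{PoS}}
\newcommand{\PoA}{\texttt{PoA}}
\newcommand{\FI}{\texttt{FI}}
\newcommand{\NI}{\texttt{NI}}
\newcommand{\CT}{\texttt{CT}}
\newcommand{\Pub}{\texttt{Pub}}
\newcommand{\Pri}{\texttt{Pri}}
\newcommand{\exP}{\texttt{exP}}
\newcommand{\mPub}{\texttt{M-Pub}}
\newcommand{\mPri}{\texttt{M-Pri}}
\newcommand{\mexP}{\texttt{M-exP}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{Signaling Without Commitment Can Compound\\ the Price of Anarchy Once per State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

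\begin{abstract}
Nachbar and Xu showed that, for a sender who optimizes social welfare, the gaps among full information and optimal public, private and ex-ante private signaling are at most the price of anarchy. Their argument needs a sender who can commit to revealing the state, yet even a benevolent sender may prefer to lie. We ask how much of their bound remains without commitment. We consider finite games and non-atomic routing games with $k\ge2$ states whose price of anarchy is at most $\rho$ under every posterior belief, and we select the equilibrium that is best for the sender.

In cost-minimization games, a mediator who cannot verify the sender's report can always use public signals to keep the cost within a factor $1+(10k)^k(\rho^k-1)$ of the optimum. For every $\rho>1$ there are finite games in which the factor approaches $\rho^k$, even with private or ex-ante private recommendations. The exponent $k$ is therefore exact. With one round of public cheap talk and no mediator, the worst factor is $\rho^2$ for two states. For three states it is unbounded, already in routing with affine latencies and $\rho$ arbitrarily close to $1$. Payoff-maximization games behave differently: for fixed $\rho>1$ the worst factor is $\Theta(k)$, with or without a mediator.
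\end{abstract}

\section{Introduction}
Selfish play wastes resources, and a planner who knows more than the players can reduce the waste by choosing what to tell them. This is the subject of information design, or \emph{signaling} \cite{KG,BM}. Nachbar and Xu \cite{NX} measured its value by the \emph{power of signaling} (\PoS), the ratio between the best objectives of two classes of schemes. For a welfare-optimizing sender, they proved that every such ratio among full information (\FI), public (\Pub), private (\Pri) and ex-ante private (\exP) signaling is bounded by the price of anarchy (\PoA), and that the bounds are tight. Related bounds for routing appeared earlier in \cite{BCKS,ML}.

The general form of their upper bound \cite[Theorem 2]{NX} applies to any two nested classes, provided that the smaller one contains \FI. This looks like a mild condition, since the sender is on the players' side. However, a navigation service that minimizes congestion can gain by announcing that a fast road is closed. Truthful revelation thus requires commitment. This paper asks \emph{how far the connection between signaling and the price of anarchy extends when the sender cannot commit}. It is an instance of a question raised in \cite{NX} about more restricted classes of schemes.

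\vspace{3mm}
\noindent{\bf Signaling without commitment.} We study the two standard models. In \emph{cheap talk} \cite{CS}, the sender sees the state and makes whichever public announcement suits her. In \emph{mediated} signaling \cite{My82,Fo}, she reports to a platform that follows a fixed scheme but cannot check the report. Let $k$ be the number of states, and let $\rho\ge1$ be the largest \PoA{} over all posterior beliefs. For routing with affine latencies, $\rho\le4/3$ \cite{RT}. It is necessary to include all posteriors: no bound holds in terms of the realized games alone (Remark~\ref{rem:realized}).

\vspace{3mm}
\noindent{\bf Characterizations of the loss.} For $r>1$ and $k\ge 2$, the table gives the worst factor by which the sender's best equilibrium falls behind \FI, over finite and routing games with $k$ states and $\rho\le r$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
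\begin{tabular}{l|c|c}
 & cost minimization & payoff maximization\\ \hline
mediated & between $r^{k-1}$ and $(10k)^k r^{k-1}$ & between $1+(k-1)(r-1)$ and $(k-1)r$\\
cheap talk & $r$ if $k=2$; \ $\infty$ if $k\ge3$ & between $1+(k-1)(r-1)$ and $(k-1)r$
\end{tabular}
\end{center}
Our main result is the top left entry (Theorem~\ref{thm:main}). Its upper bound uses only public signals, while its lower bound allows ex-ante private ones. Measured against the social optimum, the worst factor is $\Theta_k(r^k)$, where commitment gives $r$.

Theorem~\ref{thm:ct} shows that the mediator is essential: cheap talk fails on a five-node affine routing network with three states and $\rho$ as close to $1$ as we like. In affine routing, mediated public signaling can also lose a factor $\Omega(\sqrt k)$ (Proposition~\ref{prop:ladder}). Finally, cost minimization and payoff maximization have identical characterizations in \cite{NX}. Without commitment, the worst loss is at least exponential in $k$ for the former and linear for the latter (Theorem~\ref{thm:payoff}).

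The closest quantitative result we know is due to Goltsman et al.\ \cite{GHPS}. In the uniform-quadratic model with bias $b\le 1/2$, optimal mediation leaves the receiver a loss of $b(1-b)/3$. If the social cost is taken to be the sender's loss plus $b^2$, this gives $\rho\le2$ and a factor of order $1/b$ on a continuum of states. Some dependence on the state space is thus implicit in their work. To our knowledge, neither exponential growth in $k$ nor any finite bound in terms of $k$ and $\rho$ was known. Corrao and Dai \cite{CD} compare persuasion, mediation and cheap talk for a sender whose preferences do not depend on the state. Arieli et al.\ \cite{AGT} compare mediation with long cheap talk, and Fujii \cite{Fu} bounds the efficiency of mediators who elicit the players' own types.

Our upper bound starts from the known dual of the mediation problem \cite{Sa}. It reads the multipliers as a weighted digraph of deviations, as in \cite{HS,NM,My97}. The new step is to turn the forest matrices \cite{CA} of this digraph into a sequence of at most $k$ signaling schemes, and to apply the \PoA{} once to each.

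\section{Preliminaries}
\subsection{Games and Their Posterior Price of Anarchy}
The state $\theta$ lies in $[k]=\{1,\dots,k\}$, where $k\ge2$, and has prior probability $\lambda_\theta>0$. In a \emph{finite} cost-minimization game, finitely many players have finitely many actions and non-negative costs that depend on the state. An \emph{outcome} is a mixed strategy profile, and equilibria are Nash equilibria. In a \emph{non-atomic routing} game, the network and demands are fixed, and each state specifies continuous, non-decreasing, non-negative edge latencies. An outcome is a path flow, and it is an equilibrium if it uses only shortest paths.

In both cases, $C^\theta(s)$ denotes the total cost of outcome $s$ in state $\theta$. The outcome space is compact and $C^\theta$ is continuous. We write $\OPT=\sum_\theta\lambda_\theta\min_sC^\theta(s)$.

A belief $p$ over states defines the game $G^p$ with expected costs. It has an equilibrium, and the set of pairs $(p,s)$ with $s$ an equilibrium of $G^p$ is closed. We let $\rho=\sup_p\PoA(G^p)$ and assume it is finite. Thus
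\begin{equation}\label{eq:poa}
\sum_\theta p_\theta C^\theta(s)\le\rho\sum_\theta p_\theta C^\theta(s')
\end{equation}
for every belief $p$, every equilibrium $s$ of $G^p$ and every outcome $s'$.

Payoff-maximization games are finite games with non-negative payoffs and total payoff $U^\theta$. For them, $\rho$ is the supremum over beliefs of the optimal welfare divided by the worst equilibrium welfare. This is the reciprocal of the convention in \cite{NX}, so that $\rho\ge1$ in both settings.

\subsection{Signaling Schemes and Equilibrium Selection}
A scheme $\varphi$ gives a finitely supported lottery $\varphi_i$ over outcomes for each state $i$. Its cost is $C(\varphi)=\sum_i\lambda_iC^i(\varphi_i)$, which is at least $\OPT$.

\vspace{2mm}
\noindent{\bf Public signaling.} For a nonzero vector $\mu\in\mathbb R^k_{\ge0}$, call $(\mu,s)$ \emph{admissible} if $s$ is an equilibrium under the belief proportional to $(\lambda_i\mu_i)_i$. A public scheme is a finite family of admissible pairs $(\mu^\sigma,s^\sigma)$ with $\sum_\sigma\mu^\sigma=\one$. In state $i$, signal $\sigma$ is sent with probability $\mu_i^\sigma$, and then $s^\sigma$ is played. The no-information scheme \NI{} has one signal. The scheme \FI{} consists of pairs $(e_\theta,s^\theta)$, where $e_\theta$ is a unit vector. Our results hold for every choice of equilibria in \FI{} and \NI.

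A scheme here designates the equilibrium that follows each signal, as is usual for communication games, whereas \cite{NX} takes the worst one. This makes our lower bounds stronger. The upper bound of Theorem~\ref{thm:main} relies on it.

\vspace{2mm}
\noindent{\bf Private and ex-ante private signaling.} We use these only for finite games. The scheme draws an action profile from $\varphi_\theta$ and tells each player his own action. It is \emph{private} if obeying is optimal after every recommendation \cite{BM}. It is \emph{ex-ante private} if always obeying is at least as good in expectation as playing any fixed action \cite{CCG}. As distributions over states and actions, $\Pub\subseteq\Pri\subseteq\exP$.

\section{The Power of Signaling Without Commitment}
\begin{definition}
A scheme is \emph{mediated} if the sender never gains by misreporting the state:
\begin{equation}\label{eq:ic}
C^i(\varphi_i)\le C^i(\varphi_j)\qquad\text{for all }i,j\in[k].
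\end{equation}
A public scheme is a \emph{cheap-talk} scheme if $\mu_i^\sigma>0$ implies $C^i(s^\sigma)\le C^i(s^{\sigma'})$ for all signals $\sigma'$. For payoffs, the inequalities are reversed.
\end{definition}

This gives four classes, each contained in the next:
\begin{itemize}
\item \CT: cheap-talk schemes;
\item \mPub: mediated public schemes;
\item \mPri: mediated private schemes;
\item \mexP: mediated ex-ante private schemes.
\end{itemize}
All four contain \NI, and none need contain \FI. For a class $\Phi$, let $C(\Phi)=\inf_{\varphi\in\Phi}C(\varphi)$ and $U(\Phi)=\sup_{\varphi\in\Phi}U(\varphi)$. As in \cite{NX}, for costs we put
\[
\PoS(\Phi^b:\Phi^a)=C(\Phi^a)/C(\Phi^b),
\]
with $0/0=1$. We also use this notation when the classes are not nested. A lower bound on $\PoS(\FI:\mexP)$ applies to every pair consisting of one class with commitment (\FI, \Pub, \Pri, \exP) and one of the four classes above.

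\section{Mediated Signaling in Cost-Minimization Games}
\begin{thm}\label{thm:main}
In every finite or routing cost-minimization game with $k$ states, and for every class of schemes $\Phi$,
\[
\PoS(\FI:\mPub)\le(10k)^k\rho^{k-1},\qquad
\PoS(\Phi:\mPub)\le\frac{C(\mPub)}{\OPT}\le1+(10k)^k(\rho^k-1).
\]
Both exponents of $\rho$ are tight. For all $k\ge2$, $r>1$ and $\zeta>0$, each of the following holds in some finite game with $k$ states and $\rho\le r$:
\begin{enumerate}
\item[(a)] $\PoS(\FI:\mexP)\ge r^{k-1}-\zeta$ and $C(\mexP)/\OPT\ge r^k-\zeta$;
\item[(b)] $\PoS(\Pri:\mPub)\ge r^k-\zeta$.
\end{enumerate}
\end{thm}
We prove the upper bounds first and then give the two constructions. The section ends with an example in routing.

\subsection{Proof of Both Upper Bounds}
Since $\OPT\le C(\FI)\le\rho\,\OPT$, both bounds follow from the next statement.

\begin{thm}\label{thm:upper}
In every finite or routing cost-minimization game with $k$ states, some mediated public scheme costs at most $\OPT+R$, where $R=(10k)^k\big(\rho^{k-1}C(\FI)-\OPT\big)$.
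\end{thm}

Put $o_i=\lambda_i\min_sC^i(s)$ and $v_i(s)=\lambda_iC^i(s)-o_i\ge0$. A public scheme costs $\OPT+\sum_\sigma\mu^\sigma\cdot v(s^\sigma)$. It is mediated exactly when $\sum_\sigma(\mu_i^\sigma-\mu_j^\sigma)v_i(s^\sigma)\le0$ for all $i\neq j$. By \eqref{eq:poa}, every admissible $(\mu,s)$ and every outcome $s'$ satisfy
\begin{equation}\label{eq:regret}
\mu\cdot v(s)\le\rho\,\mu\cdot v(s')+(\rho-1)\,\mu\cdot o.
\end{equation}
Given weights $\alpha_{ij}\ge0$ for $i\ne j$, their \emph{Laplacian} $L$ is defined by $(L\mu)_i=\sum_{j\neq i}\alpha_{ij}(\mu_i-\mu_j)$. The first lemma is the standard duality for mediation (cf.\ \cite{Sa}), in the form we need.

\begin{lemma}\label{lem:dual}
If no mediated public scheme costs at most $\OPT+R$, then there are a Laplacian $L$ and a vector $y\in\mathbb R^k$ with $\sum_iy_i>R$ such that
\begin{equation}\label{eq:dual}
y\cdot\mu\le v(s)\cdot(\mu+L\mu)\qquad\text{for every admissible }(\mu,s).
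\end{equation}
\end{lemma}
\begin{proof}
Map an admissible pair to the point $\big(\mu,\ \mu\cdot v(s),\ ((\mu_i-\mu_j)v_i(s))_{i\ne j}\big)$. The pairs with $\sum_i\mu_i=1$ form a compact set, so the convex hull $\mathcal D$ of their images is compact. Let $\mathcal K$ consist of the points $c\,x+(0,a,b)$ with $x\in\mathcal D$ and $c,a,b\ge0$. This is a convex cone. It is closed because $\mathcal D$ is compact and $c$ equals the sum of the first $k$ coordinates.

By hypothesis, $(\one,R,0)\notin\mathcal K$. Hence some linear functional $(-y,\beta,\alpha)$ is non-negative on $\mathcal K$ and negative at this point. That is, $\beta\ge0$, $\alpha\ge0$, $\sum_iy_i>\beta R$, and $y\cdot\mu\le v(s)\cdot(\beta\mu+L\mu)$ for all admissible pairs. If $\beta=0$, taking $\mu=\one$ gives $\sum_iy_i\le0$, a contradiction. So we may scale to $\beta=1$.
\end{proof}

\noindent{\bf Forest matrices.} An \emph{in-forest} on $[k]$ is a set of arcs with no cycle and with at most one arc leaving each vertex. Following the arcs from any vertex leads to a \emph{root}, a vertex that no arc leaves. The weight of a forest is the product of $\alpha_{ij}$ over its arcs $(i,j)$.

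Let $\omega_t$ be the total weight of the in-forests with $t$ arcs, so $\omega_0=1$. Let $d\le k-1$ be the largest $t$ with $\omega_t>0$. For $0\le t\le d$, let $P_t(i,\theta)$ be the fraction of $\omega_t$ contributed by forests in which $i$ leads to the root $\theta$. Put $\nu_t=\omega_{t+1}/\omega_t$, so $\nu_d=0$, and set $P_{d+1}=I$ for convenience.

\begin{fact}[{Chebotarev and Agaev \cite[Propositions 1, 4 and 6]{CA}}]\label{fact:forest}
We have $P_0=I$. Each $P_t$ is row-stochastic and is a polynomial in $L$. For $0\le t\le d$,
\[
LP_t=\nu_t(I-P_{t+1}).
\]
\end{fact}
\noindent The definition also gives $P_t(i,\theta)\le P_t(\theta,\theta)$ for all $i$ and $\theta$.

We view the columns of $P_t$ as the signals of a public scheme. Fact~\ref{fact:forest} and \eqref{eq:dual} show that the equilibria of $P_t$ remain cheap outcomes for the signals of $P_{t+1}$. Passing to the equilibria of $P_{t+1}$ then costs one factor of $\rho$. This reasoning fails for columns whose diagonal entry is small, and we control those by a separate identity.

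\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose not. Take $L$ and $y$ from Lemma~\ref{lem:dual}, with $y$ as a row vector. Then $\sum_iy_i>R\ge0$. Let $T\le d$ be the first index with $\nu_T\le1$. For $0\le t\le T$, define
\[
\bar\nu_t=\max(\nu_t,1),\qquad z_t=yP_t/\bar\nu_t,\qquad B_t=\sum_\theta\max(z_t(\theta),0).
\]
The entries of $z_t$ sum to $\sum_iy_i/\bar\nu_t>0$. Therefore its negative entries have total absolute value at most $B_t$. Moreover $\sum_iy_i\le B_T$, so it suffices to show $B_T\le R$.

Call $\theta$ \emph{active at $t$} if $P_l(\theta,\theta)\ge1/(2k)$ for all $l\le t$. For each such $\theta$, choose $s_t^\theta$ so that $(P_te_\theta,s_t^\theta)$ is admissible. Put
\[
W_t(\theta)=v(s_t^\theta)\cdot P_te_\theta,\qquad W_t=\sum_{\theta\text{ active at }t}W_t(\theta).
\]
At $t=0$ every state is active. There we use the equilibria of \FI, so $W_0=C(\FI)-\OPT$.

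\vspace{2mm}
\noindent\emph{Active states.} If $\theta$ is active at $t$, then $v_\theta(s_t^\theta)\le2kW_t(\theta)$. Apply \eqref{eq:dual} to $(P_te_\theta,s_t^\theta)$, substitute $LP_te_\theta=\nu_t(e_\theta-P_{t+1}e_\theta)$, and divide by $\bar\nu_t$. This gives
\begin{equation}\label{eq:active}
z_t(\theta)+\frac{\nu_t}{\bar\nu_t}\,v(s_t^\theta)\cdot P_{t+1}e_\theta\ \le\ W_t(\theta)+v_\theta(s_t^\theta)\ \le\ (2k+1)W_t(\theta).
\end{equation}
For $t<T$ we have $\nu_t=\bar\nu_t$, so summing \eqref{eq:active} yields
\[
\sum_{\theta\text{ active at }t}v(s_t^\theta)\cdot P_{t+1}e_\theta\le(2k+1)W_t+B_t.
\]
The summands are non-negative, and every state active at $t+1$ is active at $t$. Apply \eqref{eq:regret} to each pair $(P_{t+1}e_\theta,s_{t+1}^\theta)$ with $s'=s_t^\theta$. Since the columns of $P_{t+1}$ sum to $\one$, we obtain
\begin{equation}\label{eq:W}
W_{t+1}\le\rho\big((2k+1)W_t+B_t\big)+(\rho-1)\OPT\qquad(t<T).
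\end{equation}

\noindent\emph{Inactive states.} If $\theta$ is not active at $t$, choose $l$ with $1\le l\le t$ and $P_l(\theta,\theta)<1/(2k)$. Since $l-1<T$, we have $I-P_l=LP_{l-1}/\bar\nu_{l-1}$. All these matrices commute, so
\[
z_t(I-P_l)=\frac{yP_{l-1}LP_t}{\bar\nu_{l-1}\bar\nu_t}=\frac{\nu_t}{\bar\nu_t}\,z_{l-1}(I-P_{t+1}).
\]
Let $c=P_{t+1}(\theta,\theta)$. Column $\theta$ of $I-P_{t+1}$ has entries in $[-c,1-c]$. Hence coordinate $\theta$ of the right side is at most $(1-c)B_{l-1}+cB_{l-1}=B_{l-1}$. Column $\theta$ of $P_l$ has entries in $[0,1/(2k)]$. It follows that
\[
z_t(\theta)\le\frac{B_t}{2k}+B_{l-1}.
\]
The inactive states therefore contribute at most $B_t/2+k\max_{l<t}B_l$ to $B_t$, where the empty maximum is $0$. By \eqref{eq:active}, the active states contribute at most $(2k+1)W_t$. Thus
\begin{equation}\label{eq:B}
B_t\le2(2k+1)W_t+2k\max_{l<t}B_l\qquad(t\le T).
\end{equation}

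\noindent\emph{Solving the recursion.} Let $Z_t=(10k)^t(\rho^tC(\FI)-\OPT)\ge0$. Then $Z_0=W_0$ and $Z_{t+1}\ge10k\rho Z_t+(\rho-1)\OPT$. We show by induction that $W_t\le Z_t$ and $B_t\le7kZ_t$.

Assume $W_t\le Z_t$, and $B_l\le7kZ_l$ for all $l<t$. Since $2k+1\le2.5k$ and $Z_l\le Z_t/(10k)$, inequality \eqref{eq:B} gives $B_t\le5kZ_t+1.4kZ_t\le7kZ_t$. If $t<T$, inequality \eqref{eq:W} then gives $W_{t+1}\le9.5k\rho Z_t+(\rho-1)\OPT\le Z_{t+1}$.

As $T\le k-1$, we conclude that $B_T\le7kZ_{k-1}\le R$, a contradiction.
\end{proof}

\subsection{Tightness of the Exponent for \texttt{PoS(FI:M-exP)}}\label{sec:gate}
{\bf The gatekeeper game.} The prior is uniform. There are $k$ \emph{gatekeepers} and one \emph{selector}. Gatekeeper $l$ opens his gate ($x_l=1$) or closes it ($x_l=0$), and the selector picks one gate $m\in[k]$. In state $i$ a prize $h_i$ lies behind gate $i$. Society collects it if that gate is both open and picked. Society also receives a tiny bonus for each open gate $l>i$, which tempts the sender to overstate the state.

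The parameters are weights $a_i>0$ with partial sums $S_i=a_1+\dots+a_i$, numbers $0<\gamma<\tau$ and $\epsilon,\delta>0$, and prizes $0\le h_i\le\gamma S_i$. The social gain in state $i$ is
\[
g^i(x,m)=h_i\,x_i\,\one[m=i]+\sum_{l>i}b_{il}x_l,\qquad b_{il}=K\epsilon^{\,l-i}S_i,\qquad K=\frac{2\gamma\tau}{\tau-\gamma}.
\]
The next lemma uses only two features of the game:
\begin{itemize}
\item in state $i$, the sender wants to maximize $g^i$;
\item in state $i$, opening benefits gatekeeper $l$ by $\delta(h_l\one[i=l]-\tau a_i)$, whatever the others do.
\end{itemize}

\begin{lemma}\label{lem:closed}
In every mediated ex-ante private scheme, all gates are closed with probability $1$.
\end{lemma}
\begin{proof}
Let $\pi_{il}$ be the probability that gate $l$ opens after report $i$. Gatekeeper $l$ weakly prefers obeying to always closing, so
\begin{equation}\label{eq:obey}
\tau\sum_ia_i\pi_{il}\le h_l\pi_{ll}\le\gamma S_l\pi_{ll}.
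\end{equation}
In state $i<k$, the truthful report earns an expected prize of at most $\gamma S_i\pi_{ii}$, and the report $i+1$ earns a non-negative one. Hence \eqref{eq:ic} gives
\[
\gamma S_i\pi_{ii}\ge\sum_{l>i}b_{il}(\pi_{i+1,l}-\pi_{il}).
\]
Multiply by $\epsilon^i$, add over $i<k$, and sum by parts:
\begin{equation}\label{eq:parts}
\gamma\sum_{l=1}^k\epsilon^lS_l\pi_{ll}\ \ge\ K\sum_{l=1}^k\epsilon^l\sum_{i<l}S_i(\pi_{i+1,l}-\pi_{il})\ =\ K\sum_{l=1}^k\epsilon^l\Big(S_l\pi_{ll}-\sum_{i\le l}a_i\pi_{il}\Big).
\end{equation}
By \eqref{eq:obey}, the last bracket is at least $(1-\gamma/\tau)S_l\pi_{ll}$. Since $K(1-\gamma/\tau)=2\gamma$, the right side is at least twice the left side. So every $\pi_{ll}$ is zero, and by \eqref{eq:obey} so is every $\pi_{il}$.
\end{proof}

\noindent{\bf The costs.} Fix $q\in(1,r)$. Set $S_i=q^i$, $\gamma=1-1/q$ and $h_i=\gamma S_i$. Then $a_1=q$, $h_1=q-1$, and $h_i=a_i$ for $i\ge2$. Choose $\tau\in(\gamma,1-1/r)$. Choose $\eta\in(0,1)$ small enough that $(1+\eta)/(1-\tau)\le r$ and $1/(1-\eta)\le r$. Finally, choose $\epsilon$ so that $\sum_{l>i}b_{il}\le\eta^2a_i$ for all $i$, and put $\delta=(\eta-\eta^2)/(2k)$.

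The total cost in state $i$ is
\[
C^i=(1+\eta)a_i-g^i\ \ge\ (\eta-\eta^2)a_i.
\]
Gatekeeper $l$ pays $\delta\big(a_i+x_l(\tau a_i-h_l\one[i=l])\big)$, which lies in $[0,2\delta a_i]$. The selector pays the rest, which is non-negative by the choice of $\delta$. The selector's action affects no other player's cost, so his best responses minimize the total cost.

We check that $\rho\le r$. For a belief $p$, let $A=\sum_ip_ia_i$ and $H=\max_lp_lh_l\le A$. Every outcome has expected cost between $(1+\eta-\eta^2)A-H$ and $(1+\eta)A$. There are two cases.
\begin{enumerate}
\item If $H\le\tau A$, the \PoA{} is at most $(1+\eta)/(1-\tau)\le r$.
\item If $H>\tau A$, opening is strictly dominant for a gatekeeper who attains $H$. The selector can pick that gate, so every equilibrium costs at most $(A-H)+\eta A$. The optimum is at least $(A-H)+(\eta-\eta^2)A$. Hence the \PoA{} is at most $1/(1-\eta)\le r$.
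\end{enumerate}

Under \FI, every state $i\ge2$ falls in the second case with $H=A$, and costs at most $\eta a_i$. State $1$ costs at most $q+\eta a_1$, and its optimum is at most $1+\eta a_1$. Together with Lemma~\ref{lem:closed}, this gives
\[
k\,C(\mexP)=(1+\eta)q^k,\qquad k\,C(\FI)\le q+\eta q^k,\qquad k\,\OPT\le1+\eta q^k.
\]
Letting $\eta\to0$ and then $q\to r$ proves part (a) of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:realized}
Change $h_1$ to $0$. Lemma~\ref{lem:closed} and the bound on $C(\FI)$ still hold, and now every \emph{realized} game has \PoA{} at most $1/(1-\eta)$. Since $q$ can be arbitrarily large, $\PoS(\FI:\mexP)$ is unbounded even for two states whose realized games have \PoA{} arbitrarily close to $1$. Thus $\rho$ cannot be replaced by the parameter $\PoA_{\max}$ of \cite{NX}.
\end{remark}

\subsection{Tightness of the Exponent for \texttt{PoS(Pri:M-Pub)}}
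To gain the last factor of $r$, we let private signals open gate $1$. In the cost game of Section~\ref{sec:gate}, with $h_1=q-1$, replace gatekeeper $1$ by two players who play an $n$-action version of Shapley's game \cite{Sh}, where $n\ge3$. They choose $j,j'\in\mathbb Z_n$. In state $i$, the first pays $\delta a_i$ unless $j=j'$, and the second pays $\delta a_i$ unless $j'=j+1$. Gate $1$ is open exactly when $j'-j\in\{0,1\}$. All costs remain non-negative. The proof that $\rho\le r$ is unchanged, because $h_1<\tau a_1$ means that gate $1$ never attains $H$ in the second case.

Under any common belief, the equilibrium strategies $f,f'$ of these two players satisfy
\[
\operatorname{supp}f\subseteq\arg\max f'\subseteq\operatorname{supp}f'\subseteq(\arg\max f)+1\subseteq(\operatorname{supp}f)+1.
\]
So all these sets equal $\mathbb Z_n$, and both strategies are uniform. Every public scheme therefore has $\pi_{i1}=2/n$ for all $i$.

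Consider a mediated public scheme. In \eqref{eq:parts}, the term $l=1$ on the right is zero, and \eqref{eq:obey} still holds for $l\ge2$. Hence $\sum_{l\ge2}\epsilon^lS_l\pi_{ll}\le2\epsilon S_1/n$. Using \eqref{eq:obey} again, all $\pi_{il}$ tend to $0$ as $n\to\infty$, uniformly over such schemes. Thus $k\,C(\mPub)\to(1+\eta)q^k$.

A committed sender can reveal $\theta$, recommend $m=\theta$, and recommend to gatekeepers $2,\dots,k$ their dominant actions. She also draws $(j,j')$ uniformly from the $2n$ pairs that open gate $1$. Each of the two new players then avoids his cost with probability $1/2$, and no deviation does better. This private scheme costs at most $(1+\eta q^k)/k$. Letting $n\to\infty$, $\eta\to0$ and $q\to r$, in this order, proves part (b) and completes the proof of Theorem~\ref{thm:main}.

\subsection{Growth with the Number of States in Non-Atomic Routing}
Dependence on $k$ cannot be avoided even in affine routing, where $\rho\le4/3$. The next example builds a quadratic-loss game, in the spirit of \cite{CS,GHPS}, out of roads.

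\begin{prop}\label{prop:ladder}
For every $k\ge2$, some multi-commodity routing game with affine latencies and $k$ states has $\PoS(\FI:\mPub)\ge\sqrt k/100$.
\end{prop}
\begin{proof}
The network has $k$ stages in series. Stage $j$ consists of an upper edge $(t_{j-1},t_j)$ and a lower path $t_{j-1}\to w_j\to t_j$. One unit travels from $t_0$ to $t_k$, and one local unit travels from each $w_j$ to $t_j$. The prior is uniform. In state $\theta$, the only nonzero latencies are these:
\begin{itemize}
\item for $j<\theta$, edge $(t_{j-1},w_j)$ has latency equal to its load;
\item for $j=\theta$, the upper edge has latency $2$, and $(w_j,t_j)$ has latency equal to its load;
\item for $j>\theta$, the upper edge has latency equal to its load.
\end{itemize}
If $x_j$ is the flow on upper edge $j$, then
\[
C^\theta(x)=3+\sum_{j\le\theta}(1-x_j)^2+\sum_{j>\theta}x_j^2.
\]
At stage $j$, the upper latency minus the lower latency is $x_j-\one[\theta>j]$. So the unique equilibrium after signal $\sigma$ is $x_j=\Pr[\theta>j\mid\sigma]$. In particular, $C(\FI)=4$.

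Fix a mediated public scheme. Let $V_i$ be its expected cost in state $i$, and let $V\ge3$ be the average of the $V_i$. Given the signal, let $\theta'$ be an independent draw from the posterior. The $j$-th square in $C^\theta$ has conditional mean at least the conditional variance of $\one[\theta\ge j]$. Summing over $j$ gives
\begin{equation}\label{eq:var}
V\ge\tfrac12\Ex|\theta-\theta'|.
\end{equation}
For $i\ge2$ we have $C^i-C^{i-1}=1-2x_i$. State $i-1$ does not gain by reporting $i$, so $V_i-V_{i-1}\ge\Ex[1-2x_i\mid\theta=i]$. This also holds for $i=1$ if we set $V_0=0$. Multiply by $(k+1-i)/k$ and sum. Since $x_\theta=\Pr[\theta'>\theta\mid\sigma,\theta]$ and $(\theta,\theta')$ is exchangeable,
\[
V\ge\Ex\big[(k+1-\theta)(1-2x_\theta)\big]=\Ex\big[(k+1-\theta)\one[\theta=\theta']\big]-\tfrac12\Ex|\theta-\theta'|.
\]
Let $J=\{i\in[k]:k+1-i>k/4\}$ and $\kappa=\Pr[\theta=\theta'\in J]$. Adding \eqref{eq:var} gives $2V\ge k\kappa/4$.

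Each of the events $\theta\notin J$, $\theta'\notin J$ and $|\theta-\theta'|>8V$ has probability at most $1/4$, the last by \eqref{eq:var} and Markov's inequality. For each integer $c$, Cauchy--Schwarz applied to each posterior gives $\Pr[\theta,\theta'\in J,\ \theta-\theta'=c]\le\kappa$. Hence $1/4\le(16V+1)\kappa\le17V\kappa$. Combining the two bounds gives $V^2\ge k/544$, and so $V/4\ge\sqrt k/100$.
\end{proof}

\section{Cheap Talk in Cost-Minimization Games}
\begin{thm}\label{thm:ct}
In every finite or routing cost-minimization game with two states, $\PoS(\FI:\CT)\le\rho$ and $C(\CT)\le\rho^2\,\OPT$. Both bounds are tight for finite games. In contrast, for every $k\ge3$ and $r>1$, the ratio $\PoS(\FI:\CT)$ is unbounded over five-node, single-sink routing games with affine latencies, $k$ states and $\rho\le r$.
\end{thm}

\subsection{Two States}
If \FI{} is a cheap-talk scheme, then $C(\CT)\le C(\FI)$. Otherwise, say $C^1(s^2)<C^1(s^1)$. Playing $s^2$ in both states then costs at most $C(\FI)$. Applying \eqref{eq:poa} at the prior gives $C(\NI)\le\rho\,C(\FI)$. In either case, $C(\CT)\le\rho\,C(\FI)\le\rho^2\,\OPT$. Tightness is Theorem~\ref{thm:main}(a) with $k=2$.

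\subsection{Three or More States}
It suffices to treat $k=3$, since splitting a state into identical copies changes none of $C(\FI)$, $C(\CT)$ and $\rho$. The prior is uniform, and indices are taken modulo $3$. Fix $D\ge2$ and $M\ge2D+2$. One unit travels from a source $u$ to the sink $t$ along three routes $u\to w_j\to t$. In addition, $D$ units of local traffic travel from each $w_j$ to $t$. The latencies in state $\theta$ are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $j=\theta$ & $j=\theta+1$ & $j=\theta+2$\\ \hline
$(u,w_j)$ & $0$ & $D+2$ & $M$\\
$(w_j,t)$ & its load & $0$ & $0$
\end{tabular}
\end{center}
If $x_j$ is the flow from $u$ on route $j$, then
\[
C^\theta(x)=(D+x_\theta)^2+(D+2)x_{\theta+1}+Mx_{\theta+2}.
\]
Informed drivers all take route $\theta$, so $C(\FI)=(D+1)^2$. The sender would rather have them on route $\theta+1$, away from the local traffic.

We first bound $\rho$. An equilibrium under belief $p$ minimizes the Beckmann potential \cite{BMW}, which up to a constant is
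\[
\Psi(x)=\sum_\theta p_\theta\big(Dx_\theta+x_\theta^2/2+(D+2)x_{\theta+1}+Mx_{\theta+2}\big).
\]
The expected cost of any flow lies between $D^2+\Psi(x)$ and $D^2+\Psi(x)+D+\frac12$. Hence $\rho\le1+2/D$, whatever the value of $M$. Choose $D$ so that this is at most $r$.

Now take a cheap-talk scheme. All signals sent in a given state give the sender the same cost in that state. Suppose this cost is below $M/3$ in every state. Every flow puts at least $1/3$ on some route, so no signal is sent in all three states. Each signal therefore has a \emph{kind} $j$, meaning that the set of states sending it is $\{j\}$ or $\{j-1,j\}$.

Consider a signal of kind $j$. In both states $j-1$ and $j$, route $j$ is strictly faster than route $j+1$ under every flow, so $x_{j+1}=0$. Let $\xi=x_{j-1}$. State $j$ pays at least $M\xi$, so $\xi<1/3$. Consequently,
\begin{align*}
C^j(x)&=(D+1-\xi)^2+M\xi\ \ge\ (D+1)^2,\\
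C^{j-1}(x)&=(D+\xi)^2+(D+2)(1-\xi)\ \le\ D^2+D+2+(D-1)\xi\ <\ (D+1)^2.
\end{align*}
Thus state $j$ strictly prefers any signal of kind $j+1$ to any signal of kind $j$. Since it sends every signal of kind $j$, kinds $j$ and $j+1$ cannot both occur. Any two kinds are consecutive modulo $3$, so all signals have the same kind $j$. But then state $j+1$ sends no signal, a contradiction.

Some state therefore pays at least $M/3$, and $C(\CT)\ge M/9$. Letting $M\to\infty$ completes the proof of Theorem~\ref{thm:ct}.

\section{Payoff-Maximization Games}
For payoffs, the loss is linear in $k$, with or without a mediator.

\begin{thm}\label{thm:payoff}
Every finite payoff-maximization game with $k\ge2$ states satisfies $U(\FI)\le(k-1)\rho\,U(\CT)$. For all $k\ge2$, $r>1$ and $\zeta>0$, some such game has $\rho\le r$ and
\[
U(\FI)/U(\mexP)\ge1+(k-1)(r-1)-\zeta.
\]
\end{thm}

\subsection{Proof of the Upper Bound}
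If \FI{} is a cheap-talk scheme, there is nothing to prove. Otherwise $U^i(s^j)>U^i(s^i)$ for some $i\ne j$. Payoffs are non-negative, so
\[
\sum_{l\ne i}\sum_\theta\lambda_\theta U^\theta(s^l)\ \ge\ \sum_{l\ne i}\lambda_lU^l(s^l)+\lambda_iU^i(s^j)\ \ge\ U(\FI).
\]
Some single outcome $s^l$ thus has expected welfare at least $U(\FI)/(k-1)$ under the prior. The scheme \NI{} obtains at least a $1/\rho$ fraction of this.

\subsection{Tightness of the Linear Growth}
We use the gatekeeper game with new parameters. Fix $0<\gamma<\tau<r-1$, and take $\eta>0$ with $1+\eta+\tau\le r$ and $\tau\eta<\gamma$. Let $a_1=1$, $a_i=\eta$ for $i\ge2$, and $h_i=\gamma S_i$. Choose $\epsilon$ so that $\sum_{l>i}b_{il}\le\eta a_i$ for all $i$. The welfare in state $i$ is $U^i=a_i+g^i$. Gatekeeper $l$ receives $\delta\big(\tau a_i+x_l(h_l\one[i=l]-\tau a_i)\big)\ge0$. The selector receives the rest, which is non-negative for small $\delta$.

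For a belief $p$, again let $A=\sum_ip_ia_i$ and $H=\max_lp_lh_l$. Every outcome has welfare between $A$ and $(1+\eta)A+H$. If $H\le\tau A$, the ratio of these is at most $1+\eta+\tau\le r$. If $H>\tau A$, a gate attaining $H$ is open in every equilibrium. The selector then secures welfare at least $A+H$, which is within a factor $1+\eta$ of the optimum. Hence $\rho\le r$.

Under \FI, each state $i\ge2$ has $H=h_i\ge\gamma>\tau\eta=\tau A$. Therefore $k\,U(\FI)\ge1+(k-1)\gamma$. Lemma~\ref{lem:closed} gives $k\,U(\mexP)=1+(k-1)\eta$. Letting $\eta\to0$ and then $\gamma\to r-1$ completes the proof.

\section{Discussions and Future Work}
The bound of \cite{NX} extends to a sender without commitment if a mediator is available, but in cost-minimization games the price of anarchy must be raised to the number of states. With public cheap talk alone, no bound survives in those games beyond two states.

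Theorem~\ref{thm:main} determines the exponent of $\rho$ but not the factor in front of it. For a fixed bound $r>1$ on $\rho$, the worst loss lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$, and we do not know whether $(10k)^k$ can be replaced by $2^{O(k)}$. Our exponential examples are not routing games. For mediated public signaling in affine routing, the bounds are $\Omega(\sqrt k)$ and $2^{O(k\log k)}$, and we have no routing lower bound for mediated private signaling. Finally, the proof of Theorem~\ref{thm:upper} shows that a good scheme exists when the mediator may designate equilibria. It remains open whether such a scheme can be found efficiently, and what holds when the equilibria are chosen adversarially.

\end{document}
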